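# Importance sampling and the value of information in online planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

IS-DESPOT evaluates many POMDP policies with scenarios drawn from a single importance distribution. How accurate can this be when the distribution is chosen as well as possible? We answer the question for every finite POMDP, every class of policies, and every number $K$ of scenarios. Up to universal constants and a relative term $K^{-1/2}$, the best error is the optimum of a control problem in which an agent that sees the state is paid for behavior that an ordinary policy can imitate. It follows that $K$ scenarios suffice precisely when $\log_2K$ bits of leaked state information fall well short of multiplying the value by $K$. We also find the minimax second moment exactly, and prove a planning guarantee in which the fully observable value replaces a weight exponential in the horizon. If particles may be resampled, the governing quantity becomes the value of a single glance at the state.

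**Keywords**

Planning under uncertainty, POMDP, importance sampling, value of information

## 1. Introduction

Online planners for partially observable Markov decision processes (POMDPs) compare policies by simulation. DESPOT (Somani et al., 2013) runs all policies on the same $K$ scenarios, and so overlooks events of probability much below $1/K$. IS-DESPOT (Luo et al., 2019) draws the scenarios from an importance distribution and reweights them.

For one policy with nonnegative rewards, a suitable distribution removes the variance altogether, however rare the rewards are. A planner has a harder task. Each node of its tree is shared by many policies, so it must sample a state *before it knows which actions will follow*. Luo et al. show that a good distribution of initial states can be reused for similar policies. Their guarantee for whole sequences, however, contains a maximum weight $W_{\max}\ge1$ that is exponential in the horizon. It never certifies a gain over natural sampling.

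We ask how much of a task's rarity the best shared distribution can remove. The answer separates two causes. A reward may be rare because it requires luck, or because it requires knowing something that is hidden. Importance sampling removes the first cause and must pay for the second. Theorem 2, our main result, makes this quantitative, with constants independent of the model and the horizon (Section 3). Section 4 shows that resampling lowers the price from the value of watching the state to the value of seeing it once. Section 5 works out an example.

## 2. Background

### 2.1. POMDP preliminaries

The spaces $S,A,Z$ of states, actions, and observations are finite. The initial belief is $b$, the horizon is $D$, the discount is $\gamma\in(0,1]$, and $R(s,a)\ge0$. Except in Theorem 4, $R$ may equally be read as a penalty.

Call $y_0=s_0$ and $y_t=(s_t,z_t)$ *outcomes*. A simulation sequence is $\zeta=(y_0,a_1,\dots,y_{D-1},a_D)$. Its prefix ending with $a_t$ is $x_t$, and $x_0$ is empty. Its step rewards are $\rho_t=\gamma^{t-1}R(s_{t-1},a_t)$, and its return is $V_\zeta=\sum_{t=1}^D\rho_t$.

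A *sampler* $q$ chooses the outcomes, and an *informed policy* $\sigma$ chooses the actions. Each may use the entire past, including the states:

$$q(\zeta)=\prod_{t=0}^{D-1}q(y_t\mid x_t),\qquad \sigma(\zeta)=\prod_{t=0}^{D-1}\sigma(a_{t+1}\mid x_ty_t).$$

Truncating the products defines $q(x_t)$ and $\sigma(x_t)$. In this representation, samplers and informed policies each form a convex polytope (Koller et al., 1996). The product $q\sigma$ is a probability distribution on sequences. Writing $\langle f,g\rangle=\sum_\zeta f(\zeta)g(\zeta)$, we therefore have

$$\langle q,\sigma\rangle=1.\tag{1}$$

The POMDP model is itself a sampler $p$. Put $r(\zeta)=p(\zeta)V_\zeta$. The optimal value under full observability is $V_{\rm MDP}=\max_\sigma\langle r,\sigma\rangle$.

A *policy tree* $\pi$ is a deterministic policy that uses only past actions and observations. Its value is $V_\pi=\langle r,\pi\rangle$. Fix any class $\Pi$ of policy trees with $\bar V=\max_{\pi\in\Pi}V_\pi>0$. The symbol $\mu$ always denotes a mixture of trees in $\Pi$.

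### 2.2. Importance sampling

An *importance distribution* is a sampler $q$ that is positive wherever $p$ is. This includes the product distributions of Luo et al. Under a policy $\pi$, the $K$ scenarios yield independent sequences $\zeta_i\sim q\pi$, and the estimate is

$$\hat V_\pi=\frac1K\sum_{i=1}^KY(\zeta_i),\qquad Y=\frac rq.\tag{2}$$

The quantity we study is

$$\mathcal E_K=\inf_q\max_{\pi\in\Pi}\mathbb E\,|\hat V_\pi-V_\pi|,$$

where the infimum is over importance distributions.

Luo et al. also use *per-step weights*, for which $Y=\sum_tw_t\rho_t$ with $w_t=p(x_t)/q(x_t)$. We denote the corresponding error by $\mathcal E_K^{\rm step}$. Both estimators are unbiased, and they coincide if reward is paid only at the last step.

### 2.3. Related work

For a single Markov chain, tilting each transition by the value function gives zero variance (see Kollman et al., 1999). For a given proposal and target, Chatterjee and Diaconis (2018) relate the necessary sample size to the Kullback–Leibler divergence. They also explain why variance can be misleading.

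The closest results on shared proposals concern a single sampling step. Beh and Morio (2026) reduce minimax design for several expectations to a concave maximization. Hait (2026) derives shared proposals that minimize the second moment or the weight range. Such formulas are related to the information radius of Sibson (1969) and to sensitivity sampling (Langberg and Schulman, 2010). We treat the sequential problem, in which the target is revealed while the sample is being drawn, and optimize the actual error at each budget.

In multi-policy evaluation, the designer changes the action distribution and leaves the dynamics fixed (Liu et al., 2025). In POMDP planning, Danesh et al. (2022) learn importance distributions, and Lim et al. (2023) analyze weighted particle trees under a bound on likelihood ratios. We know of no earlier characterization of the best attainable error.

Several of our tools are borrowed. Lemma 1 is a controlled version of the zero-variance construction. It is closely related to multiplicative duality for optimal stopping (Jamshidian, 2007) and to contextual Shtarkov sums (Liu et al., 2024). Splitting a sum into an $L^1$ part and an $L^2$ part is classical (Johnson and Schechtman, 1989), as are clipping (Ionides, 2008) and resampling toward a target weight (Booth and Hendricks, 1984). Our way of counting information adapts maximal leakage (Alvim et al., 2012; Issa et al., 2020).

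## 3. The best importance distribution

### 3.1. Overview

Suppose that an agent receives $n$ bits about the hidden states at prescribed times. An ordinary agent can imitate it by guessing the bits. If $\Pi$ contains all trees, the first agent's policy therefore satisfies $\sigma\le2^n\mu$ for some mixture $\mu$.

We take this domination as the meaning of a leak of $n$ bits. For real $N\ge1$, define

$$U(N)=\max_{\mu,\sigma}\big\langle r,\min\{\sigma,N\mu\}\big\rangle,\qquad u_N=\frac{U(N)}{N\bar V}.\tag{3}$$

Thus $U(N)$ is the value of an informed agent that is paid only for behavior that can be imitated within a factor $N$. Clearly

$$\bar V\le U(N)\le\min\{N\bar V,\;V_{\rm MDP}\}.$$

The ratio $u_N$ is nonincreasing and tends to zero. It stays near one as long as each additional bit doubles the value.

Equation (1) connects these quantities to sampling. An informed policy can steer toward many rewarding sequences, each belonging to a different policy tree. The sampler must divide one unit of probability among all of them.

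### 3.2. Analysis

Proofs of the theorems are in the Appendix. The first result determines the best second moment exactly.

**Theorem 1.** *For the estimator (2),*

$$\inf_q\max_{\pi\in\Pi}\mathbb E_{q\pi}[Y^2]=\Big(\max_{\mu,\sigma}\big\langle r,\sqrt{\mu\sigma}\big\rangle\Big)^2.$$

Against a given mixture $\mu$, the best sampler has the form $q\propto p\,\xi$ used by Luo et al. The function $\xi$ follows the Bellman recursion of the fully observable problem, with the return paid at the end. The only change is that a root mean square under $\mu$ replaces the maximum over actions.

A second moment can be dominated by sequences that contribute little value. The main theorem therefore addresses the error itself.

**Theorem 2.** *Let*

$$\Phi_K=\max_{\mu,\sigma}\Big\langle r,\ \min\Big\{\mu,\sqrt{\mu\sigma/K}\Big\}\Big\rangle.$$

*For every POMDP, every class $\Pi$, and every $K\ge1$,*

$$\frac14\Big(\Phi_K-\frac{\bar V}{\sqrt K}\Big)\le\mathcal E_K\le3\,\Phi_K.\tag{4}$$

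*In particular,*

$$\frac14\Big(u_K-\frac1{\sqrt K}\Big)\le\frac{\mathcal E_K}{\bar V}\le3\sqrt{u_K}.\tag{5}$$

Taking $\sigma=\mu$ shows that $\Phi_K\ge\bar V/\sqrt K$. Hence $\mathcal E_K+\bar V/\sqrt K$ is always within a factor of four of $\Phi_K$. Along any sequence of problems with $K\to\infty$, the error $\mathcal E_K/\bar V$ vanishes if and only if $u_K$ does.

For example, if full observability raises the value by at most a factor $c$, then $u_K\le c/K$. An error of $\epsilon\bar V$ then takes $O(c/\epsilon^2)$ scenarios. This holds for any horizon, however rare the rewards and however dissimilar the policies.

For rare penalties, one wants each error to be small relative to that policy's own value. Suppose that all values are positive. Divide $\Pi$ into $J$ classes $\Pi_j$, within each of which the values differ by at most a factor of two. With $\phi_K=\max_j\Phi_K(\Pi_j)/\bar V(\Pi_j)$, the same proof gives

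$$\frac14\Big(\phi_K-\frac1{\sqrt K}\Big)\le\inf_q\max_{\pi\in\Pi}\frac{\mathbb E|\hat V_\pi-V_\pi|}{V_\pi}\le6\,\phi_{K/J}.\tag{6}$$

The next result shows that the threshold survives per-step weighting, and that stratified or otherwise correlated scenarios cannot evade it.

**Theorem 3.** *For every $N\ge1$,*

$$2\Big(u_N-2\sqrt{K/N}\Big)\le\frac{\mathcal E_K^{\rm step}}{\bar V}\le3\sqrt{u_N+N/K}.$$

*The lower bound holds for either weighting, even if the scenarios are arbitrarily dependent and each is drawn from, and weighted by, its own importance distribution.*

### 3.3. Online planning

Planning requires all estimates to be accurate simultaneously. This costs a factor logarithmic in $|\Pi|$.

**Theorem 4.** *Let $\tau\in(0,1)$, $\ell=\ln(2|\Pi|/\tau)$, and $K\ge\ell$. Let $\hat\pi$ maximize the estimated value over $\Pi$.*

*(a) Replace $Y$ in (2) by $\min\{Y,U(K/\ell)\}$. There is an importance distribution for which, with probability at least $1-\tau$,*

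$$V_{\hat\pi}\ge\bar V\big(1-6\sqrt{u_{K/\ell}}\big).$$

*(b) Let $v_t(s)$ be the optimal fully observable value from $s$ with $D-t$ steps left, and let $0<\delta\le V_{\rm MDP}$. Use per-step weights with*

$$q(y_t\mid x_t)\propto p(y_t\mid x_t)\big(\gamma^tv_t(s_t)+\delta\big).\tag{7}$$

*Then every weighted return of every policy is at most $V_{\rm MDP}+\delta$. With probability at least $1-\tau$,*

$$V_{\hat\pi}\ge\bar V-6\sqrt{\bar V\,V_{\rm MDP}\,\ell/K}.$$

For trees with at most $m$ internal nodes followed by a default policy, $\ln|\Pi|=O(m\ln(e|A||Z|))$. Part (b) thus puts $V_{\rm MDP}$ in the place of the constant $R_{\max}W_{\max}/(1-\gamma)$ of Luo et al. Its distribution has their product form and is computed by MDP value iteration.

The range $V_{\rm MDP}$ cannot be improved. Under every importance distribution, an optimal informed policy has mean weighted return $V_{\rm MDP}$. Some sequence therefore has at least this weighted return, and the open-loop policy with the same actions can generate it.

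## 4. Resampling

A scenario in IS-DESPOT is never duplicated or discarded. We now allow both operations and ask the same question.

Let $h$ be a history of $t$ actions and observations, with $0\le t<D$. Let $p(h,s)$ be the probability that its actions produce its observations and end in state $s$. Write $h\in\pi$ if $\pi$ chooses those actions, and $\mu(h)$ for the probability that a tree drawn from $\mu$ does so. Let $\alpha_\pi(h,s)$ be the expected remaining reward of $\pi$ from $(h,s)$, discounted to time zero.

A *particle scheme* generates random weights $W(h,s)\ge0$, one depth at a time. Conditionally on all earlier depths, each $W$ must have mean $W^-$, where

$$W^-(\varnothing,s)=b(s),\qquad W^-(haz,s')=\sum_sW(h,s)\,p(s',z\mid s,a).$$

The estimate is $\hat V_\pi=\sum_{h\in\pi,s}W(h,s)\gamma^{|h|}R(s,\pi(h))$. The scheme has *size* $K$ if every $\pi\in\Pi$ meets at most $K$ nonzero weights at each depth, in expectation. This covers per-step IS-DESPOT and all conditionally unbiased splitting, merging, and resampling. Let $\tilde{\mathcal E}_K$ be the infimum of $\max_\pi\mathbb E|\hat V_\pi-V_\pi|$ over schemes of size $K$.

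The matching agent follows a mixture $\mu$ to a fixed depth $t$ and sees the state once. It then switches to a tree $\pi\in\Pi$ containing $h$, or gives up. Let $f(\pi,h,s)\ge0$ be its probability of playing the actions in $h$ and then selecting $\pi$. We impose

$$\sum_{\pi\ni h}f(\pi,h,s)\le\mu(h),\qquad f(\pi,h,s)\le N\lambda_\pi,\tag{8}$$

where $\lambda$ is any distribution on $\Pi$, chosen separately from $\mu$. The second constraint limits the leak. Define

$$G(N)=\max_{t,\mu,\lambda,f}\ \sum_{|h|=t,\ s,\ \pi\ni h}f(\pi,h,s)\,p(h,s)\,\alpha_\pi(h,s),\qquad\tilde u_N=\frac{G(N)}{N\bar V}.$$

**Theorem 5.** *For all $K,N\ge1$,*

$$2\big(\tilde u_N-K/N\big)\le\frac{\tilde{\mathcal E}_K}{\bar V}\le3\sqrt{D\,\tilde u_K}.$$

Let $\xi(h,s)=\max_{\pi\ni h}\alpha_\pi(h,s)$. Dropping the second constraint in (8) gives

$$G(N)\le V_{\rm glance}:=\max_{t,\pi}\sum_{h\in\pi,\,|h|=t,\,s}p(h,s)\,\xi(h,s).$$

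Hence $O(DV_{\rm glance}/(\epsilon^2\bar V))$ particles give error $\epsilon\bar V$. The proof shows that it is enough to keep each particle's weight inversely proportional to $\xi$.

When $\Pi$ contains all trees, $\xi$ is the discounted optimal POMDP value from the known state $s$. At each $h$ we have $\sum_sp\,\xi\le|S|\max_\pi\sum_sp\,\alpha_\pi$. The maximizing subtrees combine into one tree, so $V_{\rm glance}\le|S|\bar V$. In contrast, $V_{\rm MDP}/\bar V$ can be exponential in $D$.

## 5. An example: RepeatedTiger

The task has $D$ rounds, no informative observations, and $\gamma=1$. In each round, the agent reaches a pair of doors with probability $\kappa$, and otherwise fails. A tiger is placed behind the right door with probability $\beta\in(0,1/2]$, and behind the left door otherwise. The agent then opens a door. It earns reward one if it passes every round without meeting the tiger.

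Put $\theta=\beta/(1-\beta)$. A policy that opens $k$ left doors has exactly one rewarding sequence, with $r=\theta^k\bar V$ and $\bar V=(\kappa(1-\beta))^D$. The informed policy that always avoids the tiger has $\sigma=1$ on all these sequences, so it is optimal in (3) and in Theorems 1 and 2.

**Symmetric doors.** For $\beta=1/2$, symmetry and concavity make the uniform mixture optimal, and

$$\Phi_K=\bar V\min\Big\{1,\sqrt{2^D/K}\Big\}.$$

Natural sampling needs on the order of $(2/\kappa)^D$ scenarios for a small constant relative error. The best importance distribution needs on the order of $2^D$. It removes the factor $\kappa^{-D}$ due to luck, but none of the factor $2^D$ due to the hidden tiger. This happens although all policies have the same return distribution.

**Asymmetric doors.** For $\beta<1/2$, Theorem 1 gives the minimax second moment $\bar V^2(1+\theta^2)^D$. Both this ratio and $V_{\rm MDP}/\bar V$ suggest an exponential cost.

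Let $N_k=\sum_{j\le k}\binom Dj$. Mixing the $K$ best policies uniformly gives $\Phi_K\ge\theta^k\bar V$ for $K\le N_k$. Treating the $N_k$ best policies separately from the rest gives

$$\Phi_K\le\Big(\theta^{k+1}+\sqrt{N_k/K}\Big)\bar V.$$

For fixed $\beta$ and $\epsilon$, an error of $\epsilon\bar V$ therefore takes only polynomially many scenarios in $D$. The degree is $\ln(1/\epsilon)/\ln(1/\theta)+O_\beta(1)$.

**Resampling.** One glance helps in only one round, so $V_{\rm glance}=\bar V/(1-\beta)\le2\bar V$. Theorem 5 gives a bound of $O(D/\epsilon^2)$ particles in both cases.

## 6. Discussion

The distributions behind the upper bounds in Theorems 1–3 and 4(a) may depend on the whole history, and they solve convex programs of exponential size. They describe what any method of constructing importance distributions can achieve. Distribution (7) is the easily computed alternative, and its guarantee is strong whenever $V_{\rm MDP}/\bar V$ is moderate.

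Our lower bounds concern the evaluation of a class of policies. A sampler tailored to a known optimal policy could favor that policy while evaluating the others badly. The bounds also use unbiasedness, so they do not cover normalized IS-DESPOT. Finally, the resampling result is less sharp than Theorem 2: its two sides differ in a square root, a factor $D$, and the budget at which $\tilde u$ is evaluated.

## 7. Conclusion

The accuracy attainable with one importance distribution is determined by the value of hidden state information. Without resampling, the relevant information is a continuing leak about the state. With resampling, it is a single glance. A natural next step is to learn the function $\xi$ of Section 4 from data.

## References

Alvim MS, Chatzikokolakis K, Palamidessi C and Smith G (2012) Measuring information leakage using generalized gain functions. In: *IEEE Computer Security Foundations Symposium*.

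Beh J and Morio J (2026) Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

Booth TE and Hendricks JS (1984) Importance estimation in forward Monte Carlo calculations. *Nuclear Technology/Fusion* 5.

Chatterjee S and Diaconis P (2018) The sample size required in importance sampling. *Annals of Applied Probability* 28(2).

Danesh MH, Cai P and Hsu D (2022) LEADER: learning attention over driving behaviors for planning under uncertainty. In: *Conference on Robot Learning*.

Hait S (2026) Target-aware sequential inference: pooled versus stratified anytime-valid designs. arXiv:2609.37873.

Ionides EL (2008) Truncated importance sampling. *Journal of Computational and Graphical Statistics* 17(2).

Issa I, Wagner AB and Kamath S (2020) An operational approach to information leakage. *IEEE Transactions on Information Theory* 66(3).

Jamshidian F (2007) The duality of optimal exercise and domineering claims: a Doob–Meyer decomposition approach to the Snell envelope. *Stochastics* 79.

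Johnson WB and Schechtman G (1989) Sums of independent random variables in rearrangement invariant function spaces. *Annals of Probability* 17(2).

Koller D, Megiddo N and von Stengel B (1996) Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14(2).

Kollman C, Baggerly K, Cox D and Picard R (1999) Adaptive importance sampling on discrete Markov chains. *Annals of Applied Probability* 9(2).

Langberg M and Schulman LJ (2010) Universal ε-approximators for integrals. In: *ACM–SIAM Symposium on Discrete Algorithms*.

Lim MH, Becker TJ, Kochenderfer MJ, Tomlin CJ and Sunberg ZN (2023) Optimality guarantees for particle belief approximation of POMDPs. *Journal of Artificial Intelligence Research* 77.

Liu SD, Chen C and Zhang S (2025) Efficient multi-policy evaluation for reinforcement learning. In: *AAAI Conference on Artificial Intelligence*.

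Liu Z, Attias I and Roy DM (2024) Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. In: *Neural Information Processing Systems*.

Luo Y, Bai H, Hsu D and Lee WS (2019) Importance sampling for online planning under uncertainty. *International Journal of Robotics Research* 38(2–3): 162–181.

Sibson R (1969) Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 14.

Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8(1).

Somani A, Ye N, Hsu D and Lee WS (2013) DESPOT: online POMDP planning with regularization. In: *Neural Information Processing Systems*.

## A. Appendix: Proofs

We use the minimax theorem in the following form (Sion, 1958). If a continuous function on a product of compact convex Euclidean sets is convex in its first argument and concave in its second, then its min–max equals its max–min.

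### A.1. Three lemmas

**Lemma 1.** *Let $\rho'_t(x_t)\ge0$ be arbitrary step rewards, and let $C=\max_\sigma\mathbb E_{p\sigma}\sum_t\rho'_t$. For every $\delta>0$, some importance distribution satisfies $\sum_tw_t\rho'_t\le C+\delta$ on every sequence it can generate.*

*Proof.* Define recursively

$$F(x_D)=\delta,\qquad F(x_ty)=\max_a\{\rho'_{t+1}(x_tya)+F(x_tya)\},\qquad F(x_t)=\sum_yp(y\mid x_t)F(x_ty).$$

Then $F>0$, and dynamic programming gives $F(x_0)=C+\delta$. Set $q(y\mid x_t)=p(y\mid x_t)F(x_ty)/F(x_t)$. Whatever action is taken next,

$$w_tF(x_t)=w_{t+1}F(x_ty_t)\ge w_{t+1}\rho'_{t+1}+w_{t+1}F(x_{t+1}).$$

Sum over $t$ and use $w_0=1$. ∎

**Lemma 2.** *For every function $g\ge0$ on sequences,*

$$\min_q\sum_\zeta\frac{g(\zeta)^2}{q(\zeta)}=\Big(\max_\sigma\langle g,\sqrt\sigma\rangle\Big)^2.$$

*Here $q$ ranges over all samplers, $0/0=0$, and $c/0=\infty$ for $c>0$.*

*Proof.* By Cauchy–Schwarz and (1), $\langle g,\sqrt\sigma\rangle^2\le\sum g^2/q$ for all $q,\sigma$. To attain equality, set

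$$F(x_D)=g(x_D),\qquad F(x_ty)=\Big(\sum_aF(x_tya)^2\Big)^{1/2},\qquad F(x_t)=\sum_yF(x_ty).$$

Take $q(y\mid x_t)=F(x_ty)/F(x_t)$ and $\sigma(a\mid x_ty)=F(x_tya)^2/F(x_ty)^2$, choosing arbitrary distributions where a denominator vanishes. The products telescope to $g=F(x_0)\,q\sqrt\sigma$. By (1), $\sum g^2/q=F(x_0)^2$ and $\langle g,\sqrt\sigma\rangle=F(x_0)$. ∎

**Lemma 3.** *Let $(Y_j,g_j)$, $1\le j\le K$, be independent copies of $(Y,g)$. Suppose that $Y$ is integrable, $|g|\le1$, and $\mathbb Eg^2\le1/K$. If $\bar Y$ is the mean of the $Y_j$, then*

$$\operatorname{Cov}(Y,g)\le e\,\mathbb E|\bar Y-\mathbb EY|.$$

*Proof.* The complex number $v=\sqrt{1-g^2}+\mathrm ig$ has modulus one, and $|\mathbb Ev|\ge1-\mathbb Eg^2\ge1-1/K$. Independence gives

$$\mathbb E\Big[(\bar Y-\mathbb EY)\prod_jv_j\Big]=\mathbb E[(Y-\mathbb EY)v]\;(\mathbb Ev)^{K-1}.$$

The left side has modulus at most $\mathbb E|\bar Y-\mathbb EY|$. On the right, the first factor has imaginary part $\operatorname{Cov}(Y,g)$, and the second has modulus at least $1/e$. ∎

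### A.2. Theorem 1

*Proof.* We have $\max_\pi\mathbb E_{q\pi}Y^2=\max_\mu\sum\mu r^2/q$. Let $H=\max_{\mu,\sigma}\langle r,\sqrt{\mu\sigma}\rangle$. Lemma 2 with $g=r\sqrt\mu$ gives

$$\max_\mu\min_q\sum\mu r^2/q=H^2,$$

which proves the lower bound.

For the upper bound, restrict to the samplers $(1-\delta)q+\delta p$, with $\delta\in(0,1)$ fixed. They form a compact convex set of importance distributions. On this set, the objective is continuous, convex in the sampler, and linear in $\mu$. Its max–min is at most $H^2/(1-\delta)$. Apply the minimax theorem and let $\delta\to0$. ∎

The same proof applies to any function $r'$ with $0\le r'\le r$.

### A.3. Theorem 2

*Proof.* **Upper bound.** By definition,

$$\Phi_K=\max_{\mu,\sigma}\ \min_{0\le r'\le r}\Big\{\langle r-r',\mu\rangle+\big\langle r',\sqrt{\mu\sigma/K}\big\rangle\Big\}.$$

The expression in braces is linear in $r'$ and jointly concave in $(\mu,\sigma)$. By the minimax theorem, a single $r'$ makes it at most $\Phi_K$ for all $\mu,\sigma$. Both terms are nonnegative, so

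$$\max_\pi\langle r-r',\pi\rangle\le\Phi_K,\qquad\max_{\mu,\sigma}\langle r',\sqrt{\mu\sigma}\rangle\le\sqrt K\,\Phi_K.$$

For any $\delta>0$, Theorem 1 supplies a $q$ with $\mathbb E_{q\pi}(r'/q)^2\le K(\Phi_K+\delta)^2$ for all $\pi\in\Pi$. Write $Y=r'/q+(r-r')/q$. The sample mean of the first part has standard deviation at most $\Phi_K+\delta$. The second part is nonnegative with mean at most $\Phi_K$, so it contributes at most $2\Phi_K$ to the mean absolute error. Let $\delta\to0$.

**Lower bound.** Fix $q$, and let $\Delta$ be its largest mean absolute error over $\Pi$. Let $\mu=\sum_\pi\lambda_\pi\pi$ and $\sigma$ attain $\Phi_K$. Put $g=\min\{1,\sqrt{\sigma/(K\mu)}\}$ where $\mu>0$, and $g=0$ elsewhere. Put $c_\pi=(K\,\mathbb E_{q\pi}g^2)^{1/2}$. Then

$$\sum_\pi\lambda_\pi\mathbb E_{q\pi}[Yg]=\Phi_K,\qquad\sum_\pi\lambda_\pi c_\pi^2\le\langle q,\sigma\rangle=1.$$

Lemma 3, applied to $g/\max\{1,c_\pi\}$, gives

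$$\mathbb E_{q\pi}[Yg]=\operatorname{Cov}(Y,g)+V_\pi\,\mathbb E_{q\pi}g\le e\Delta\sqrt{1+c_\pi^2}+\bar Vc_\pi/\sqrt K.$$

Averaging over $\lambda$ and using Jensen's inequality yields $\Phi_K\le\sqrt2\,e\,\Delta+\bar V/\sqrt K$. Since $\sqrt2\,e<4$, equation (4) follows.

**Equation (5).** Let $m=\min\{\mu,\sigma/K\}$. The minimum in the definition of $\Phi_K$ equals $\sqrt{\mu m}$, and

$$\langle r,m\rangle\le\langle r,\sqrt{\mu m}\rangle\le\sqrt{\bar V\langle r,m\rangle}.$$

Maximizing gives $u_K\le\Phi_K/\bar V\le\sqrt{u_K}$.

**Equation (6).** The lower bound is (4) applied to each class. For the upper bound, construct $r'$ and $q_j$ as above for $\Pi_j$, with the real parameter $K/J$. Sample from $J^{-1}\sum_jq_j$. This multiplies each second moment by at most $J$, so the error on $\Pi_j$ is at most $3\Phi_{K/J}(\Pi_j)+\delta$. Finally, $V_\pi\ge\bar V(\Pi_j)/2$ on that class. ∎

### A.4. Theorem 3

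*Proof.* For any $\mu,\sigma$, let $L_t=\sigma(x_t)/\mu(x_t)$. Under $q\mu$, for every sampler $q$, this is a nonnegative supermartingale with $L_0=1$.

**Lower bound.** Let $\mu=\sum_\pi\lambda_\pi\pi$ and $\sigma$ attain $U(N)$. Put $M=\sqrt{KN}$ and $m=\sum_t\mathbb E_{p\mu}[\rho_t\mathbf 1\{L_t\ge M\}]$. Conditional Jensen's inequality gives

$$\frac{U(N)}N=\sum_t\mathbb E_{p\mu}\big[\rho_t\min\{1,L_D/N\}\big]\le\sum_t\mathbb E_{p\mu}\big[\rho_t\min\{1,L_t/N\}\big]\le m+\frac{\bar VM}N.$$

Draw $\pi\sim\lambda$ and simulate the $K$ scenarios. Let $B$ be the event that some scenario has $\max_tL_t\ge M$. Scenario $i$ has marginal law $q_i\mu$. The maximal inequality for nonnegative supermartingales and a union bound give $\Pr(B)\le K/M$.

For either weighting, retain only the step rewards with $L_t\ge M$. Their contribution to $\hat V_\pi$ vanishes outside $B$ and has mean $m$. Hence $\mathbb E[\hat V_\pi\mathbf 1_B]\ge m$. By unbiasedness,

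$$\mathbb E|\hat V_\pi-V_\pi|=2\,\mathbb E(\hat V_\pi-V_\pi)_+\ge2\big(\mathbb E[\hat V_\pi\mathbf 1_B]-\bar V\Pr(B)\big).\tag{9}$$

The right side is at least $2\bar V(u_N-M/N-K/M)$, which is the stated bound. Some $\pi\in\Pi$ has error at least this average.

**Upper bound.** Let

$$T=\max_{\mu,\sigma}\sum_t\sum_{x_t}p(x_t)\,\rho_t\min\{\mu(x_t),\sigma(x_t)/K\}\le\bar V.$$

Write the inner sum as a minimum over rewards $0\le\rho'_t(x_t)\le\rho_t$, as in Section A.3. The minimax theorem gives a single $\rho'$ with

$$\max_{\pi\in\Pi}\mathbb E_{p\pi}\sum_t(\rho_t-\rho'_t)\le T,\qquad\max_\sigma\mathbb E_{p\sigma}\sum_t\rho'_t\le KT.$$

By Lemma 1, the weighted return of $\rho'$ can be confined to $[0,KT+\delta]$. Its mean is at most $\bar V$, so its variance is at most $\bar V(KT+\delta)$. The remaining reward contributes at most $2T$ to the error. Therefore

$$\mathcal E_K^{\rm step}\le\sqrt{\bar VT}+2T\le3\sqrt{\bar VT}.$$

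It remains to bound $T$. Take maximizers $\mu,\sigma$ and use $\min\{1,L_t/K\}\le\mathbf 1\{L_t\ge N\}+N/K$. Let $\sigma'$ follow $\sigma$ until $L_t\ge N$ first holds, and follow the conditional action probabilities of $\mu$ afterwards. Where $\mu(x_t)=0$, continue arbitrarily. On every sequence that reaches the threshold, $\sigma'\ge N\mu$. Thus

$$T\le\big\langle r,\min\{\mu,\sigma'/N\}\big\rangle+\bar VN/K\le\bar V(u_N+N/K).\qquad∎$$

### A.5. Theorem 4

*Proof.* Consider $K$ independent copies of a variable in $[0,C]$ with mean at most $\bar V$. Its variance is at most $C\bar V$. Put $v=C\ell/(K\bar V)$. By Bernstein's inequality, the sample mean is within

$$\bar V\big(\sqrt{2v}+2v/3\big)$$

of its expectation, except with probability $2e^{-\ell}$. Take a union bound over $\Pi$. If $v\le1$, then with probability at least $1-\tau$, the empirical maximizer loses at most $4.2\,\bar V\sqrt v$ in the expectation of this variable.

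(a) Let $N=K/\ell$ and $C=U(N)$, so that $v=u_N\le1$. Apply the minimax theorem to

$$U(N)=\max_{\mu,\sigma}\min_{0\le r'\le r}\big\{N\langle r-r',\mu\rangle+\langle r',\sigma\rangle\big\}.$$

This gives an $r'$ with $\langle r-r',\pi\rangle\le u_N\bar V$ for all $\pi\in\Pi$, and $\langle r',\sigma\rangle\le C$ for all $\sigma$. Lemma 1, with the single final reward $r'/p$, gives a $q$ with $r'\le(C+\delta)q$.

The clipped estimator has mean $\langle\min\{r,Cq\},\pi\rangle$, which lies between $V_\pi-u_N\bar V-\delta$ and $V_\pi$. With $\delta=u_N\bar V/2$, the total loss is at most $\bar V(4.2\sqrt{u_N}+1.5u_N)\le6\bar V\sqrt{u_N}$.

(b) For the original rewards, the construction in Lemma 1 has $F(x_ty_t)=\gamma^tv_t(s_t)+\delta$, and so gives (7). We may therefore take $C=V_{\rm MDP}+\delta\le2V_{\rm MDP}$. If $v\le1$, the claim follows from $4.2\sqrt2<6$. If $v>1$, the claimed lower bound on $V_{\hat\pi}$ is negative. ∎

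### A.6. Theorem 5

*Proof.* **Lower bound.** Let $t,\mu,\lambda,f$ attain $G(N)$. Independently of the particle scheme, draw $\pi\sim\lambda$. Mark each pair $(h,s)$ with $h\in\pi$ at depth $t$ with probability $f(\pi,h,s)/(N\lambda_\pi)$. Let $B$ be the event that some marked pair has positive weight. By (8) and the size constraint,

$$\Pr(B)\le\frac1N\sum_{|h|=t,\,s}\mu(h)\Pr\big(W(h,s)>0\big)\le\frac KN.$$

Condition on $\pi$, the marks, and the scheme through depth $t$. These determine $B$, and the conditional mean of $\hat V_\pi$ is at least $\sum_{h\in\pi,|h|=t,s}W\alpha_\pi$. Since $\mathbb EW=p$,

$$\mathbb E[\hat V_\pi\mathbf 1_B]\ge\mathbb E\sum_{\text{marked}}W\alpha_\pi=\frac{G(N)}N.$$

Now apply (9).

**Upper bound.** Write $G=G(K)$, and let $\sum_{\pi,t}$ denote summation over the pairs $(h,s)$ with $h\in\pi$ and $|h|=t$. For fixed $t,\mu,\lambda$ and $N=K$, linear programming duality shows that the maximum over $f$ equals

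$$\min_{0\le\psi\le\bar V}\Big\{\sum_{|h|=t,\,s}\mu(h)\psi(h,s)+K\sum_{\pi\in\Pi}\lambda_\pi\sum_{\pi,t}(p\alpha_\pi-\psi)_+\Big\}.$$

The restriction $\psi\le\bar V$ is harmless because $p\alpha_\pi\le\bar V$. The objective is convex in $\psi$ and linear in $(\mu,\lambda)$. The minimax theorem, applied at each depth, gives a function $\psi$ such that for all $\pi\in\Pi$ and all $t$,

$$\sum_{\pi,t}\psi\le G,\qquad\sum_{\pi,t}(p\alpha_\pi-\psi)_+\le G/K.\tag{10}$$

We may assume that $\psi>0$ wherever $p>0$. Indeed, $\sum_{\pi,t}p=1$, so we can replace $\psi,G$ by $\psi+\delta p,\ G+\delta$ and let $\delta\to0$ at the end.

Set $W=0$ where $p=0$. Elsewhere, define the target weight $\omega=Gp/(K\psi)$. Conditionally independently at each depth, draw

$$W(h,s)=\omega(h,s)\cdot\operatorname{Poisson}\big(W^-(h,s)/\omega(h,s)\big).$$

This is a particle scheme. It has size $K$ because $\sum_{\pi,t}p/\omega\le K$. The recursion for $\alpha_\pi$ gives the telescoping identity

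$$\hat V_\pi-V_\pi=\sum_{t=0}^{D-1}\sum_{\pi,t}(W-W^-)\,\alpha_\pi.$$

Split $\alpha_\pi=\alpha'+\alpha''$, where $\alpha'=\min\{\alpha_\pi,\psi/p\}$. Since $\mathbb E|W-W^-|\le2p$, equation (10) bounds the mean absolute contribution of $\alpha''$ by $2DG/K$.

The differences $W-W^-$ are centered and pairwise uncorrelated, with variances $\omega p$. Since $\omega\alpha'\le G/K$, the contribution of $\alpha'$ has variance

$$\sum_t\sum_{\pi,t}\omega p\,\alpha'^2\le\frac GK\sum_t\sum_{\pi,t}p\,\alpha_\pi\le\frac{DG\bar V}K.$$

Hence $\tilde{\mathcal E}_K/\bar V\le2D\tilde u_K+\sqrt{D\tilde u_K}$, which proves the claim when $D\tilde u_K\le1$. Otherwise the claim is immediate, because a nonnegative unbiased estimate has mean absolute error at most $2\bar V$.

Finally, $\psi=p\,\xi$ satisfies (10) with $V_{\rm glance}$ in place of $G$. This gives the explicit rule of Section 4, with target weight $\omega=V_{\rm glance}/(K\xi)$ wherever $\xi>0$. ∎
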